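# Limits and Repair of Epigraph-Based Policy Identification in Robust Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Kitamura et al. (2025) asserts that their algorithm EpiRC-PGS finds an $\varepsilon$-optimal policy of a robust constrained Markov decision process (RCMDP) with $\widetilde O(\varepsilon^{-4})$ robust policy evaluations. **This statement is false, as its erratum acknowledges, so no proof at full strength exists.** We give a short disproof and then prove weaker, corrected statements. The disproof uses three states, one constraint and a rectangular uncertainty set, and it covers every step size. An extension shows that no other algorithm attains the claimed bound with these evaluators. After adding a tolerance to the bisection test, we obtain the rate $\widetilde O(\varepsilon^{-3})$ in two situations: from any start when the uncertainty set is small relative to $\varepsilon$, and from a sufficiently good start when the set is tame. Tame sets include finite, norm-ball and Kullback–Leibler (KL) sets. For each tame instance and all sufficiently small $\varepsilon$, restarts remove the need for a good start.

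## 1 Introduction

A controller deployed under an imperfect model should be cheap and safe in every plausible environment. The RCMDP expresses this requirement as the minimization of one worst-case cost subject to bounds on others.

Kitamura et al. (2025) approach the problem through its epigraph form. Their algorithm bisects on an objective threshold and tests each threshold by projected subgradient descent. Their Corollary 1 claims global near-optimality, but it rests on an incorrect theorem about stationary points. Kitamura et al. (2026) exhibit a suboptimal local minimum and prove that rectangular RCMDPs are NP-hard. NP-hardness concerns running time and does not by itself limit the number of evaluations. We therefore ask:

> *Which part of the claimed evaluation bound is true, and how simply can that part be proved?*

Our answer has three parts.

**Failure of the full statement (Section 3).** A symmetry argument refutes the corollary on a rectangular instance. Copies of this instance give a query lower bound for all randomized algorithms, without any complexity assumption.

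**Two valid slope inequalities (Section 4).** We replace the incorrect stationarity theorem by a global inequality with an additive error, and by a local inequality with no error.

**A corrected guarantee (Section 5).** One potential argument turns either inequality into the rate $\widetilde O(\varepsilon^{-3})$. It needs no minimax theorem, normal cones or differentiation of the Moreau envelope. No lemma of Kitamura et al. (2025, 2026) is used.

| Setting | Is $\widetilde O(\varepsilon^{-4})$ attainable? | Result |
|---|---|---|
| EpiRC-PGS as published | No | Theorem 1 |
| Any algorithm, constants depending only on problem size, even for tame sets | No | Theorem 2(i) |
| Any algorithm, instance-dependent constants, all compact sets | No | Theorem 2(ii) |
| Corrected test, any start, radius at most a multiple of $\varepsilon$ | Yes | Theorem 3(a) |
| Corrected test, restarts, instance-dependent constants, tame sets | Yes | Corollary 1 |

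*Table 1: What survives of the claim. Appendix A discusses earlier work and the origin of the techniques.*

## 2 Preliminary

Unmarked norms are Euclidean.

### 2.1 Robust Constrained Markov Decision Process

There are $S$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. Put $H=(1-\gamma)^{-1}$. We are given costs $c_0,\dots,c_N$ with values in $[0,1]$, thresholds $b_1,\dots,b_N$, and a compact set $\mathcal U$ of transition kernels. We call $\mathcal U$ *rectangular* if it is a product over state–action pairs.

Let $\Pi\subset\mathbb R^{SA}$ be the set of stationary policies. Write $J_{c,P}(\pi)$ for the discounted cost, $Q^\pi_{c,P}$ for the action-value function, and $d^\pi_P\ge\mu/H$ for the normalized state occupancy. With $J_n(\pi)=\max_{P\in\mathcal U}J_{c_n,P}(\pi)$, the problem is

$$J^\star=\min\{J_0(\pi):\pi\in\Pi,\ J_n(\pi)\le b_n\text{ for }1\le n\le N\}.$$

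We assume feasibility and fix an optimal policy $\pi^\star$.

We use the following facts about ordinary MDPs (Agarwal et al., 2021). The gradient and performance difference formulas are

$$
\begin{aligned}
\nabla J_{c,P}(\pi)(s,a)&=H\,d^\pi_P(s)\,Q^\pi_{c,P}(s,a),\\
J_{c,P}(\pi')-J_{c,P}(\pi)&=H\sum_s d^{\pi'}_P(s)\,\langle Q^\pi_{c,P}(s,\cdot),(\pi'-\pi)(s,\cdot)\rangle .
\end{aligned}\tag{1}
$$

On $\Pi$, the gradient has norm at most $L=H^2\sqrt A$ and is Lipschitz with constant $\ell=2AH^3\ge L$.

By Danskin's theorem (Rockafellar and Wets, 1998, Theorem 10.31), the subdifferential $\partial J_n(\pi)$ is the convex hull of the gradients $\nabla J_{c_n,P}(\pi)$ at maximizing kernels $P$. Hence $J_n$ is $L$-Lipschitz, and every $g\in\partial J_n(\pi)$ satisfies

$$\|g\|\le L,\qquad J_n(p)\ge J_n(\pi)+\langle g,p-\pi\rangle-\tfrac\ell2\|p-\pi\|^2\quad(p\in\Pi).\tag{2}$$

### 2.2 Epigraph Form and EpiRC-PGS

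For an objective threshold $\beta$, set $b_0=\beta$ and define

$$\Delta_\beta(\pi)=\max_{0\le n\le N}\,\bigl(J_n(\pi)-b_n\bigr).$$

**Definition 1.** A policy $\pi$ is *$\varepsilon$-optimal* if $\Delta_{J^\star}(\pi)\le\varepsilon$.

**Assumption 1 (Evaluators).** We can query maps $\widehat J_n:\Pi\to\mathbb R$ and $\widehat g_n:\Pi\to\mathbb R^{SA}$ with
$$|\widehat J_n(\pi)-J_n(\pi)|\le\varepsilon_{\rm est},\qquad \operatorname{dist}(\widehat g_n(\pi),\partial J_n(\pi))\le\varepsilon_{\rm grd}.$$

Define $\widehat\Delta_\beta$ from the $\widehat J_n$ in the same way as $\Delta_\beta$. Given a tolerance $\tau$, say that $\pi$ *passes at* $\beta$ if $\widehat\Delta_\beta(\pi)\le\tau$. Ties below are broken by a fixed rule.

> **Subroutine $\mathscr A(\beta)$.** Start from $\pi_0=\pi_{\rm init}$. For $t=0,\dots,T-1$, choose an index $n_t$ attaining $\widehat\Delta_\beta(\pi_t)$ and set
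> $$g_t=\widehat g_{n_t}(\pi_t),\qquad \pi_{t+1}=\operatorname{Proj}_\Pi(\pi_t-\alpha g_t).$$
> Return an iterate among $\pi_0,\dots,\pi_{T-1}$ with the least $\widehat\Delta_\beta$.
>
> **Outer loop.** Start from $[i,j]=[0,j_{\rm init}]$. Repeat $K$ times: put $\beta=(i+j)/2$, then set $j=\beta$ if $\mathscr A(\beta)$ passes at $\beta$, and $i=\beta$ otherwise. Return $\mathscr A(j)$.

The published algorithm has $\tau=0$, $j_{\rm init}=H$ and an arbitrary initial policy.

**The claim (Kitamura et al., 2025, Corollary 1).** If $\mu>0$ and both evaluator errors are sufficiently small multiples of $\varepsilon^2$, the published algorithm returns an $\varepsilon$-optimal policy for suitable $\alpha=\Theta(\varepsilon^2)$, $T=\Theta(\varepsilon^{-4})$ and $K=O(\log(H/\varepsilon))$. The stated constant in $T$ is at most polynomial in $S,A,H$ and $1/\min_s\mu(s)$.

Their remaining hypothesis, continuity of the gradient in $P$, always holds by (1).

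## 3 Challenges of the Epigraph Formulation

### (i) Initialization challenge

**Example 1.** Take states $s,s',\bot$, actions $\{0,1\}$, uniform $\mu$ and $\gamma=1/2$. Let
$$c_0(s,a)=c_0(s',a)=a,\qquad c_0(\bot,a)=0,\qquad c_1=1-c_0,\qquad b_1=5/3.$$
The kernel $P_\bot$ sends every pair to $\bot$. The kernel $P_+$ differs only in sending $(s,1)$ to $s'$. The set $\mathcal U=\{P_\bot,P_+\}$ is rectangular.

**Theorem 1.** *In Example 1, run EpiRC-PGS from the uniform policy with exact evaluators. For every choice of $\alpha,T,K,\tau,j_{\rm init}$, the output is not $1/60$-optimal. In particular, the claim is false.*

*Proof.* Write $x=\pi(s,1)$ and $y=\pi(s',1)$. The kernel $P_+$ is always worst for $c_0$, and $P_\bot$ is always worst for $c_1$. Let the evaluators return the values and gradients under these kernels. Then
$$J_0=\tfrac13\bigl(x+y+\tfrac12xy\bigr),\qquad J_1-b_1=\tfrac13(1-x-y).$$
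Thus $J^\star=1/3$, attained at $(1,0)$.

A projected step subtracts $\frac\alpha2(\partial_xJ_n,\partial_yJ_n)$ from $(x,y)$ and clips each coordinate to $[0,1]$. Both functions are symmetric, so every iterate has $x=y$. If such a policy violates the constraint by at most $1/60$, then $x=y\ge0.475$. This gives $J_0>0.354>J^\star+1/60$. ∎

The proof also applies when each subroutine call starts from the previous output.

### (ii) Threshold test challenge

The choice $\tau=0$ causes a separate failure. Take one state, actions $\{0,1\}$, $c_0(a)=a$, $c_1=0$ and $b_1=0$. Let $\widehat J_1\equiv\varepsilon_{\rm est}>0$, with all other evaluators exact.

Every test fails, so the output is $\mathscr A(H)$. This call always selects the constraint, whose gradient is zero. From the uniform policy it returns cost $H/2$, although $J^\star=0$. The published bisection proof uses $\Delta_\beta(\pi^\star)=J^\star-\beta$, which fails when $\beta>J^\star$ and a constraint is tight. A positive tolerance repairs this defect.

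### (iii) Query challenge

Changing the algorithm cannot restore the general bound. Below, an algorithm may be randomized and may use unlimited computation. It knows everything except $\mathcal U$, which it accesses through the evaluators.

**Theorem 2.** *For each $m\ge1$ there is a family of rectangular RCMDPs with exact evaluators, differing only in $\mathcal U$, with*
$$S=2m+3,\quad A=2,\quad N=1,\quad \gamma=\tfrac12,\quad \mu\ge\tfrac1{8m},$$
*that has the following properties.*

*(i) Let $q\ge1$ be an integer and $\varepsilon=1/(400mq^2)$. Suppose an algorithm uses at most $B$ queries and returns an $\varepsilon$-optimal policy with probability at least $1/2$ on every member with semialgebraic $\mathcal U$. Then $B\ge q^m/2-1$.*

*(ii) Let $B(\varepsilon)=o(\varepsilon^{-m/2})$. There are accuracies $\varepsilon_k\to0$ and a distribution on the family such that, for each algorithm and almost every member, the probability of returning an $\varepsilon_k$-optimal policy within $B(\varepsilon_k)$ queries tends to zero.*

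Appendix B gives the proof. It combines $m$ copies of Example 1 to produce an $m$-dimensional set of equally good policies, and then hides a small improvement in that set.

Taking $q=2$ in (i) excludes every bound polynomial in $S$, $1/\min\mu$ and $1/\varepsilon$. Taking $m=9$ gives a lower bound of order $\varepsilon^{-9/2}$ with only 21 states. Part (ii), with $m=9$ and $B(\varepsilon)=\varepsilon^{-17/4}$, excludes $\widetilde O(\varepsilon^{-4})$ even when its constant depends on the instance.

## 4 Slope Inequalities for the Epigraph Form

We measure the available descent by the *slope*
$$\sigma_\beta(\pi)=\limsup_{\Pi\ni p\to\pi}\frac{\max\{\Delta_\beta(\pi)-\Delta_\beta(p),0\}}{\|p-\pi\|}.$$
Bisection needs the subroutine to succeed only for $\beta\ge J^\star$, and only to bring $\Delta_\beta$ down to approximately zero. It therefore suffices to bound $\Delta_\beta$ by its slope at these thresholds.

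Suppose $\mu>0$. For any reference kernel $P_0$, put
$$R=\max_{P\in\mathcal U,\,s,\,a}\|P(\cdot|s,a)-P_0(\cdot|s,a)\|_1,\qquad D=\|d^{\pi^\star}_{P_0}/\mu\|_\infty\ge1.$$

**Lemma 1 (Global inequality).** *If $\mu>0$, then for all $\beta\ge J^\star$ and $\pi\in\Pi$,*
$$\Delta_\beta(\pi)\le 2DH^4R+\sqrt{2S}\,DH\,\sigma_\beta(\pi).$$

The proof, in Appendix C.1, exhibits one direction that works for all costs and kernels at once.

**Definition 2.** A set is *tame* if it is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$. A function is tame if its graph is tame.

Finite, polyhedral, $L_p$-ball, contamination, $\chi^2$ and KL uncertainty sets are tame, whether or not they are rectangular. This covers every concrete type listed by Kitamura et al. (2025).

**Lemma 2 (Local inequality).** *If $\mathcal U$ is tame, there is $\delta>0$ such that*
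$$\Delta_\beta(\pi)\le\sigma_\beta(\pi)$$
*for every $\beta\ge J^\star$ and every $2\delta$-optimal policy $\pi$.*

The proof is in Appendix C.2. If the inequality failed, the logarithm of some violation would change by an infinite amount, at bounded speed, along a curve of finite length.

## 5 Corrected Guarantee for EpiRC-PGS

Given $0<\varepsilon\le1$ and $C\ge1$, put $\theta=\varepsilon/(24C)$ and require

$$
\begin{gathered}
\varepsilon_{\rm grd}\le\frac\theta8,\qquad
\varepsilon_{\rm est}\le\frac{\theta^2}{16\ell},\qquad
0<\alpha\le\frac{\theta^2}{16\ell L^2},\\
T\ge\frac{2304\,C^2}{\alpha\varepsilon},\qquad
\tau=\frac\varepsilon2,\qquad
K=\Bigl\lceil\log_2\frac{4H}\varepsilon\Bigr\rceil .
\end{gathered}\tag{3}
$$

In particular, $\varepsilon_{\rm est}\le\varepsilon/4$ and $\varepsilon_{\rm grd}\le L$.

### 5.1 Bisection Search with a Tolerance

**Lemma 3.** *Assume (3). Any policy that passes at some $j\le J^\star+\varepsilon/4$ is $\varepsilon$-optimal. If $J^\star\le j_{\rm init}\le H$ and $\mathscr A(\beta)$ passes at $\beta$ for every $\beta\in[J^\star,j_{\rm init}]$, then the final $j$ is at most $J^\star+\varepsilon/4$ and the output passes at $j$.*

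*Proof.* For the first statement, $\Delta_{J^\star}(\pi)\le\Delta_j(\pi)+\varepsilon/4\le\tau+\varepsilon_{\rm est}+\varepsilon/4\le\varepsilon$.

For the second, a test can fail only below $J^\star$. Hence $i\le J^\star$ throughout, and finally $j\le J^\star+2^{-K}H$. The policy $\mathscr A(j)$ passes at $j$ initially, and every update preserves this property. ∎

### 5.2 Policy Gradient Subroutine

**Lemma 4.** *Assume (3) and fix $\beta$. Suppose that*
$$\Delta_\beta(p)\le\varepsilon/8+C\sigma_\beta(p)\quad\text{whenever }0<\Delta_\beta(p)\le\Delta_\beta(\pi_{\rm init}).\tag{4}$$
*Then $\mathscr A(\beta)$ passes at $\beta$.*

The proof is in Appendix C.3. A decreasing potential both gives the rate and keeps the argument inside the region where (4) holds.

### 5.3 Combining the Two Loops

**Theorem 3.** *Under (3), EpiRC-PGS returns an $\varepsilon$-optimal policy in each of the following cases.*

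*(a) We have $\mu>0$ and $\varepsilon\ge16DH^4R$. The initial policy is arbitrary, $j_{\rm init}=H$ and $C=\sqrt{2S}\,DH$.*

*(b) The set $\mathcal U$ is tame, with $\delta$ as in Lemma 2. The initial policy is $\delta$-optimal, $J^\star\le j_{\rm init}\le\min\{H,J^\star+\delta\}$ and $C=1$.*

*With the largest permitted $\alpha$ and the smallest permitted $T$, the number of queries is*
$$O\bigl((N+1)\,C^4A^2H^7\,\varepsilon^{-3}\log(4H/\varepsilon)\bigr).$$

*Proof.* Fix $\beta\in[J^\star,j_{\rm init}]$. In case (a), Lemma 1 gives (4). In case (b), any $p$ with $\Delta_\beta(p)\le\Delta_\beta(\pi_{\rm init})\le\delta$ satisfies $\Delta_{J^\star}(p)\le\Delta_\beta(p)+\delta\le2\delta$, so Lemma 2 gives (4).

Now apply Lemmas 4 and 3. The algorithm makes $O((N+1)KT)$ queries, and $T=O(C^4\ell L^2\varepsilon^{-3})$. ∎

Case (a) covers every accuracy when $\mathcal U$ is a singleton. In case (b), $\delta$ does not depend on $\varepsilon$, so a slowly refined grid eventually contains a valid start.

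**Corollary 1.** *Let $G=\lceil\log(e/\varepsilon)\rceil$. Run the algorithm with $C=1$ and the parameters of Theorem 3 from every pair*
$$\pi_{\rm init}\in\Pi\cap(G^{-1}\mathbb Z)^{SA},\qquad j_{\rm init}\in\{H/G,2H/G,\dots,H\}.$$
*Among the outputs that pass at their final $j$, return one with the least $j$, or any policy if none passes. For every tame RCMDP there is $\varepsilon_0>0$ such that the result is $\varepsilon$-optimal for all $\varepsilon\le\varepsilon_0$. For fixed $S,A,H,N$, the number of queries is $O(\varepsilon^{-3}\log^{SA+2}(e/\varepsilon))$.*

*Proof.* Rounding $\pi^\star$ gives a grid policy within distance $\sqrt{SA}/G$. Once $G\ge\max\{L\sqrt{SA},H\}/\delta$, some run therefore satisfies case (b). That run passes at a threshold at most $J^\star+\varepsilon/4$, and hence so does the selected run. Lemma 3 gives $\varepsilon$-optimality. There are at most $G(G+1)^{SA}$ runs. ∎

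## 6 Conclusion and Limitations

The claimed guarantee fails for EpiRC-PGS and for every other method that sees $\mathcal U$ only through the same evaluators. Theorem 3 and Corollary 1 recover it, with a better exponent, under additional hypotheses. They do not prove the original statement.

**Limitations.** The constants $\delta$ and $\varepsilon_0$ are not explicit, and the logarithmic exponent in Corollary 1 grows with $SA$. That corollary is thus an asymptotic statement about each instance and gives no practical running time. Theorem 2 shows that its $\varepsilon_0$ cannot depend on problem size alone, and that its tameness hypothesis cannot be deleted. We do not claim that the exponent 3 is optimal.

## A Additional Related Work

**Negative results.** The closest work is Kitamura et al. (2026), to whom the refutation of the original claim is due. Their Proposition 3.5 gives a three-state robust MDP with a suboptimal strict local minimum that traps sufficiently small steps. For rectangular RCMDPs, their Proposition 3.7 excludes a polynomial bound for the method unless P = NP.

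Theorem 1 handles rectangular sets and all step sizes unconditionally. Unlike their example, it relies on an exactly symmetric start. Theorem 2 removes this reliance. Its method of hiding an improvement in one of many cells is classical (Nemirovski and Yudin, 1983), and our part is to realize it in a rectangular RCMDP.

**Positive results.** Kitamura et al. (2026, Theorem 4.3 and Corollary 4.4) prove subgradient dominance and an $O(\varepsilon^{-4})$ rate when the worst-case kernel is unique or a robust action-value function exists. Those conditions include cases that Theorem 3(a) does not cover.

The exponent 3 is known under hidden convexity (Fatkhullin et al., 2024, 2025). We therefore regard the case $R=0$ of Theorem 3(a) as essentially known. The direction used in Lemma 1 comes from the same idea: it is tangent to a line segment in occupancy space.

**Proof techniques.** The Moreau envelope as a potential is due to Davis and Drusvyatskiy (2019). Lemma 2 adapts the curve argument behind the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Bolte et al., 2007; Ioffe, 2009). The feature needed here is uniformity in the threshold $\beta$.

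## B Proof of Theorem 2

**The family.** The states are $s_i,s_i'$ for $1\le i\le m$, together with $h,o,\bot$. The actions are $\{0,1\}$. Set
$$\mu(s_i)=\mu(s_i')=\tfrac1{8m},\qquad\mu(h)=\tfrac12,\qquad\mu(o)=\mu(\bot)=\tfrac18.$$
The cost $c_0$ equals the action at $s_i$ and $s_i'$, equals $1$ at $o$, and vanishes at $h$ and $\bot$. Let $c_1=1-c_0$ and $b_1=7/4$.

A member is indexed by a continuous function $u:[0,1]^m\to[0,1/8]$. Rows of the kernel are chosen independently. Every row may go to $\bot$. The row $(s_i,1)$ may instead go to $s_i'$. Either row at $h$ may instead be any $p_v$ with $v\in[0,1]^m$, where
$$p_v(s_i)=\frac{2-v_i}{2m(2+v_i)},\qquad p_v(s_i')=\frac{3v_i}{2m(2+v_i)},$$
$$p_v(o)=\frac16-\frac{u(v)}{3m}+\frac1m\sum_i\frac{v_i(1-v_i)}{2+v_i}.$$
These numbers are nonnegative and total at most $\frac23+\frac16+\frac18<1$. The remaining mass goes to $\bot$. The resulting $\mathcal U$ is compact and rectangular, and it is semialgebraic when $u$ is.

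**The returns.** Put $x_i=\pi(s_i,1)$, $y_i=\pi(s_i',1)$ and $\nu=\frac1m\sum_i(x_i+y_i)$. Sending every row to $\bot$ is worst for $c_1$, so
$$J_1(\pi)-b_1=(1-\nu)/8.\tag{5}$$
For $c_0$ it is worst to use every edge $s_i\to s_i'$ and a maximizing $p_v$ in both rows at $h$. The values of $s_i,s_i',o$ are then $x_i(1+y_i/2),\,y_i,\,1$. The scalar identity
$$\frac{(2+y)x+(1+2v)y+v(1-v)}{2+v}=x+y+\frac{(x-1+v)(y-v)}{2+v}$$
now gives
$$4J_0^u(\pi)=\frac23+\nu+\frac1m\max_{v\in[0,1]^m}\Bigl\{\sum_i\frac{(x_i-1+v_i)(y_i-v_i)}{2+v_i}-\frac{u(v)}3\Bigr\}.\tag{6}$$

Let $v^u(\pi)$ be the lexicographically least maximizer. The evaluators return values and gradients under the worst-case kernels just described, using $v^u(\pi)$. We may even reveal these kernels to the algorithm.

**Hiding improvements.** Fix positive integers $q_1,q_2,\dots$ and let $Y_0=[0,1]^m$. Divide $Y_{k-1}$ into $q_k^m$ equal closed cubes and choose one, $X_k$, uniformly at random. Let $Y_k$ be the concentric cube with one third of the side of $X_k$. Its side is $\rho_k=\rho_{k-1}/(3q_k)$, where $\rho_0=1$. Define
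$$w_k=\sum_{j=1}^k\rho_j^2\le\tfrac18,\qquad f_k(v)=w_k-\operatorname{dist}(v,Y_k)^2,$$
$$u_k=\max_{0\le j\le k}f_j,\qquad u_\infty=\sup_j f_j.$$
The $f_j$ are uniformly Lipschitz and $f_0=0$, so all the $u_k$ and $u_\infty$ index members of the family. Moreover, $u_k\le w_k$.

If $v\notin\operatorname{int}X_k$, then $\operatorname{dist}(v,Y_k)\ge\operatorname{dist}(v,Y_{k-1})+\rho_k$, and so $f_k(v)\le f_{k-1}(v)$. Fix $k\ge1$ and $u\in\{u_k,u_\infty\}$. Since the cubes are nested,
$$u\ge u_{k-1}\text{ everywhere},\qquad u=u_{k-1}\text{ outside }\operatorname{int}X_k.\tag{7}$$

Say that $\pi$ *misses* if $v^{u_{k-1}}(\pi)\notin\operatorname{int}X_k$. For such a policy, (7) shows that replacing $u_{k-1}$ by $u$ preserves the maximum in (6) and its least maximizer. It also preserves the corresponding row $p_v$. Thus the evaluators of the two instances agree at $\pi$.

Put
$$\varepsilon_k=\frac{\rho_{k-1}^2}{400mq_k^2}<\frac{\rho_k^2}{36m}.$$
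We show that a policy that misses is not $\varepsilon_k$-optimal for $u$.

Choose $z\in Y_k$. The policy with $x_i=1-z_i$ and $y_i=z_i$ is feasible by (5). For this policy the sum in (6) is at most $-\|v-z\|^2/3$, while $u(v)\ge w_k-\|v-z\|^2$. Hence the instance $u$ has
$$4J^\star\le\frac53-\frac{w_k}{3m}.$$
Suppose $\pi$ misses and violates the constraint by at most $\varepsilon_k$. Then $\nu\ge1-8\varepsilon_k$. Taking $v=y$ in (6) gives
$$4J_0^u(\pi)=4J_0^{u_{k-1}}(\pi)\ge\frac53-8\varepsilon_k-\frac{w_{k-1}}{3m}.$$
Therefore $4(J_0^u(\pi)-J^\star)\ge\rho_k^2/(3m)-8\varepsilon_k>4\varepsilon_k$, as required.

**Counting queries.** Condition on $X_1,\dots,X_{k-1}$ and the algorithm's random seed. Run the algorithm on $u_{k-1}$, stopping it if it requests more than $B$ queries. Its queries and its output, if any, comprise at most $B+1$ policies that do not depend on $X_k$.

Each of them fails to miss for at most one choice of $X_k$. If they all miss, the run on $u$ is identical and unsuccessful. Consequently,
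$$\Pr[\text{an }\varepsilon_k\text{-optimal policy for }u\text{ is returned within }B\text{ queries}]\le\frac{B+1}{q_k^m}.\tag{8}$$

For (i), take $k=1$, $q_1=q$ and the semialgebraic function $u=u_1$.

For (ii), take $u=u_\infty$. With $\rho_{k-1}$ fixed, $B(\varepsilon_k)=o(q_k^m)$ as $q_k\to\infty$. We can therefore choose the $q_k$ successively so that the bound in (8) is at most $2^{-k}$. The sum over $k$ of the success probabilities given $u_\infty$ then has finite expectation. It is finite almost surely, so its terms tend to zero. ∎

## C Missing Proofs

### C.1 Proof of Lemma 1

Let $\omega=d^{\pi^\star}_{P_0}/d^\pi_{P_0}\le DH$, and define the direction
$$z(s,\cdot)=\omega(s)\,(\pi^\star-\pi)(s,\cdot).$$
Then $\|z\|\le\sqrt{2S}\,DH$, and $\pi+tz\in\Pi$ for $0\le t\le1/(DH)$.

For any policy $p$ and any $P\in\mathcal U$, subtracting the occupancy flow equations gives
$$\|d^p_P-d^p_{P_0}\|_1\le\gamma\|d^p_P-d^p_{P_0}\|_1+\gamma R.$$
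This distance is therefore at most $HR$. The inner products in (1) have absolute value at most $H$, so for every $n$ and $P$,
$$
\begin{aligned}
\bigl|\langle\nabla J_{c_n,P}(\pi),z\rangle-\bigl(J_{c_n,P}(\pi^\star)-J_{c_n,P}(\pi)\bigr)\bigr|
&\le H^2\|\omega d^\pi_P-d^{\pi^\star}_P\|_1\\
&\le H^2(DH+1)HR\le 2DH^4R.
\end{aligned}
$$
The second inequality uses $\omega d^\pi_{P_0}=d^{\pi^\star}_{P_0}$.

Since $\beta\ge J^\star$, we have $J_{c_n,P}(\pi^\star)\le b_n$ for every $n$, including $n=0$. Expand $J_{c_n,P}(\pi+tz)-b_n$ using smoothness, and maximize over $n$ and $P$:
$$\Delta_\beta(\pi+tz)\le(1-t)\Delta_\beta(\pi)+2DH^4R\,t+\tfrac\ell2t^2\|z\|^2.$$
Rearranging, dividing by $t$ and letting $t\downarrow0$ yields $\Delta_\beta(\pi)-2DH^4R\le\|z\|\,\sigma_\beta(\pi)$. ∎

### C.2 Proof of Lemma 2

We use three standard facts. The first is Wilkie's (1996) o-minimality theorem. The others hold in every o-minimal expansion of the real field (van den Dries, 1998, Chapters 3, 6 and 7).

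1. A tame subset of $\mathbb R$ is a finite union of points and intervals.
2. A tame family of nonempty sets admits a tame choice function.
3. A tame function $(0,t_0)\to\mathbb R$ is $C^1$ and monotone on some interval $(0,t_1)$.

The function $J_{c,P}(\pi)$ is rational in $(\pi,P)$. Maxima, upper limits and derivatives are expressible by first-order formulas. Hence $\Delta_\beta(\pi)$ and $\sigma_\beta(\pi)$ are tame in $(\beta,\pi)$.

Call $(\beta,\pi)$ *bad* if $\beta\ge J^\star$ and $\sigma_\beta(\pi)<\Delta_\beta(\pi)$. The values of $\Delta_{J^\star}(\pi)$ at bad pairs form a tame subset of $(0,\infty)$. If the lemma fails, this set has infimum zero. By facts 1 and 2, there is then a tame curve of bad pairs $(\beta(t),\pi(t))$, for $0<t\le t_0$, with $\Delta_{J^\star}(\pi(t))=t$.

Put $F_0(t)=J_0(\pi(t))-J^\star$ and $F_n(t)=J_n(\pi(t))-b_n$ for $n\ge1$. After shrinking $t_0$, these functions and the coordinates of $\pi(t)$ are $C^1$ and monotone.

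Among the indices attaining $\Delta_{\beta(t)}(\pi(t))$, choose the least one that minimizes $F_n'(t)$. By fact 1, after shrinking $t_0$ again, this is a fixed index $n$. Then
$$0\le\sigma_{\beta(t)}(\pi(t))<\Delta_{\beta(t)}(\pi(t))\le F_n(t)\le t.\tag{9}$$

Hold the threshold at $\beta(t)$ and move the policy backward along the curve. By the choice of $n$,
$$\Delta_{\beta(t)}(\pi(t))-\Delta_{\beta(t)}(\pi(t-\xi))=\xi F_n'(t)+o(\xi)\qquad(\xi\downarrow0).$$
The definition of the slope and (9) give
$$F_n'(t)\le\sigma_{\beta(t)}(\pi(t))\,\|\pi'(t)\|\le F_n(t)\,\|\pi'(t)\|.$$
Each coordinate of $\pi(t)$ is monotone with values in $[0,1]$. Dividing by $F_n$ and integrating therefore yields
$$\log F_n(t_0)-\log F_n(t)\le\int_t^{t_0}\|\pi'(\xi)\|_1\,d\xi\le SA.$$
By (9), the left side tends to infinity as $t\downarrow0$, a contradiction. ∎

### C.3 Proof of Lemma 4

Write $\Delta=\Delta_\beta$ and $\Delta^+=\max\{\Delta,0\}$. An iterate with $\Delta(\pi_t)\le\varepsilon/4$ passes, and then so does the returned policy. Suppose, for a contradiction, that $\Delta(\pi_t)>\varepsilon/4$ for every $t<T$.

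For $0\le t\le T$, let $p_t$ attain
$$M_t=\min_{p\in\Pi}\bigl\{\Delta^+(p)+\ell\|p-\pi_t\|^2\bigr\}\ge0,$$
and put $r_t=\ell\|p_t-\pi_t\|$. Comparing with $p=\pi_t$ gives
$$\Delta(p_t)+r_t^2/\ell\le M_t\le\Delta(\pi_t)\qquad(t<T).\tag{10}$$
We show inductively that $M_t$ decreases. Fix $t<T$ with $M_t\le M_0$. Then $\Delta(p_t)\le\Delta(\pi_{\rm init})$ by (10).

**A lower bound on $r_t$.** If $\Delta(p_t)>0$, then $\Delta^+=\Delta$ near $p_t$, and minimality gives $\sigma_\beta(p_t)\le2r_t$. Thus (4) gives $\Delta(p_t)\le\varepsilon/8+2Cr_t$. This inequality is trivial if $\Delta(p_t)\le0$.

Since $\Delta$ is $L$-Lipschitz and $L\le\ell$, we obtain $\Delta(\pi_t)\le\varepsilon/8+3Cr_t$. Together with $\Delta(\pi_t)>\varepsilon/4$ and (10), this gives
$$r_t\ge\frac{\Delta(\pi_t)}{6C}\ge\max\Bigl\{\theta,\ \frac{M_t+\varepsilon/4}{12C}\Bigr\}.\tag{11}$$

**Decrease of the potential.** The selected index satisfies $J_{n_t}(\pi_t)-b_{n_t}\ge\Delta(\pi_t)-2\varepsilon_{\rm est}$. By (10) and (2),
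$$\Delta(\pi_t)-\frac{r_t^2}\ell\ge\Delta(p_t)\ge\Delta(\pi_t)-2\varepsilon_{\rm est}+\langle g_t,p_t-\pi_t\rangle-\frac{\varepsilon_{\rm grd}r_t}\ell-\frac{r_t^2}{2\ell}.$$
By (3) and $r_t\ge\theta$, each of the two evaluator error terms is at most $r_t^2/(8\ell)$. Hence $\langle g_t,p_t-\pi_t\rangle\le-r_t^2/(4\ell)$.

Projection is nonexpansive and $\|g_t\|\le2L$, so
$$
\begin{aligned}
M_{t+1}&\le\Delta^+(p_t)+\ell\|\pi_t-\alpha g_t-p_t\|^2\\
&\le M_t-\tfrac12\alpha r_t^2+4\ell L^2\alpha^2\le M_t-\tfrac14\alpha r_t^2.
\end{aligned}\tag{12}
$$
This completes the induction.

**Number of steps.** Put $E_t=M_t+\varepsilon/4\ge\varepsilon/4$ and $\kappa=\alpha/(576C^2)$. By (11) and (12), $E_{t+1}\le E_t-\kappa E_t^2$, and hence $1/E_{t+1}\ge1/E_t+\kappa$. Summing over $t<T$ and using (3),
$$\frac4\varepsilon\ge\frac1{E_T}>\kappa T\ge\frac4\varepsilon,$$
a contradiction. ∎
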